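# A Short Convergence Proof for Operator Splitting in Convex Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Douglas–Rachford scheme of Grontas, Tsiamis and Lygeros for finite Markov decision processes (MDPs) with convex constraints. Its convergence guarantees cover the inner solver, feasible problems and infeasible problems, and were derived from several bodies of general theory. In this work, we prove all of them directly. The outer loop is governed by one inequality, which is the classical Lyapunov estimate with a linear drift removed from the dual variable. This inequality needs neither feasibility nor a constraint qualification. Averaging it identifies the infeasibility certificate, and inserting a multiplier gives convergence of the iterates. The linear rate of the inner loop follows from a rescaling argument.

## I. Introduction

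Constrained MDPs describe an agent that minimizes an expected cost subject to further specifications [1]. In terms of occupancy measures, the task is to minimize a linear function over the intersection of a polytope $\mathcal D$, which encodes the dynamics, and a convex set $\mathcal C$. The algorithm OS-CMDP of [2] treats the two sets separately through the Douglas–Rachford algorithm (DRA) [3]. The step involving $\mathcal D$ is computed by an inner loop called quadratically regularized policy iteration (QRPI).

The main result of [2] is the convergence theory of this scheme, stated in four parts [2, Props. 1–4]. The inner loop converges linearly, and the outer loop solves feasible problems. For infeasible problems, the outer loop recovers the shortest vector $v\in\mathcal D-\mathcal C$. If $\mathcal C$ is polyhedral, it also solves the problem in which $\mathcal C$ is translated by $v$.

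The infeasible case has by far the longest proof. First, the theorems of Pazy [4] and Baillon, Bruck and Reich [5] show that the increments of the DRA converge to its minimal displacement vector. This vector is then located by the range formula of Bauschke, Hare and Moursi [6], and decomposed into a primal and a dual part by Banjac [7]. Finally, convergence of the primal iterates comes from the theory of Bauschke and Moursi [8], [9]. The analysis of Ryu, Liu and Yin [10] also starts from [4]–[6], and a recent study of feasibility problems without a cost [11] relies on [5]. Related results exist for quadratic programs [12] and for the augmented Lagrangian method [13], [14].

For the inner loop, [2] invokes the theorem of Luo and Tseng on coordinate descent [15], which rests on an error bound. Error bounds for general piecewise linear iterations are developed in [16]. Lins [17] avoids them by using the homogeneity of a piecewise affine map near a fixed point.

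In this work, we prove the four propositions at full strength without invoking any of these results. Our contributions are:

- We show that the usual Lyapunov inequality for the DRA survives a shift by $v$, whether or not a multiplier exists.
- We average this inequality to prove that the increments converge to $v$. This step replaces [4]–[7], and it needs no conjugate functions, recession cones or maximal monotonicity. The same inequality yields convergence of the iterates in the feasible and the infeasible case at once.
- We give a direct proof of the linear rate of QRPI.

Several ingredients are borrowed. For $v=0$, our inequality is the standard one for the alternating direction method of multipliers [18, App. A]. Fejér monotonicity of drift-corrected iterates is an idea of [8], [9], where the shifted problem is assumed to have a primal-dual solution. Function-value inequalities are averaged in [10, Lemma 5], after the displacement vector has been identified by other means. We split increments into primal and dual parts as in [7, Th. 3.4], and we prove uniqueness of limit points by Opial's argument [19]. For QRPI, we combine the standard argument for paracontractions [20] with a variant of the rescaling in [17, Th. 4.2].

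*Notation:* We use the Euclidean inner product and norm. For a non-empty closed convex set $\mathcal X$, we write $\mathbb P_{\mathcal X}$ for the projection, $\mathrm N_{\mathcal X}$ for the normal cone, and $\operatorname{ri}\mathcal X$ for the relative interior. The entrywise positive part of $x$ is $[x]_+$.

## II. Preliminaries and Problem Formulation

### A. Markov Decision Processes

Consider an MDP with $S$ states, $A$ actions, row-stochastic transition matrix $P\in\mathbb R^{SA\times S}$, cost $c\in\mathbb R^{SA}$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Define $\Xi\in\mathbb R^{SA\times S}$ by $(\Xi V)(s,a)=V(s)$, and let $M:=\gamma P-\Xi$. The occupancy measures form the non-empty polyhedron
$$
\mathcal D:=\{d\in\mathbb R^{SA}_{\ge0}\mid M^\top d+(1-\gamma)\rho=0\}.
$$
Summing the equality constraints shows that the entries of $d$ add up to one, so $\mathcal D$ is compact. Moreover, $M$ is injective, because $MV=0$ implies $\|V\|_\infty\le\gamma\|V\|_\infty$.

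### B. Convex-Constrained Markov Decision Processes

Throughout, $\mathcal C\subseteq\mathbb R^{SA}$ is any non-empty closed convex set. The problem of interest is
$$
\text{minimize } c^\top d\quad\text{subject to } d\in\mathcal D\cap\mathcal C. \tag{1}
$$
As in [2, Eq. (19)], its primal-dual solutions are the pairs $(d^\star,\nu^\star)$ with $\nu^\star-c\in\mathrm N_{\mathcal D}(d^\star)$ and $-\nu^\star\in\mathrm N_{\mathcal C}(d^\star)$.

Since $\mathcal D$ is compact, the convex set $\mathcal D-\mathcal C$ is closed. We define $v:=\mathbb P_{\mathcal D-\mathcal C}(0)$, which vanishes exactly when (1) is feasible. The shifted problem
$$
\text{minimize } c^\top d\quad\text{subject to } d\in\mathcal D\cap(\mathcal C+v) \tag{2}
$$
has a non-empty compact feasible set. We denote its optimal value by $p^\star$ and its non-empty set of solutions by $\mathcal X^\star$.

### C. Tools from Convex Analysis

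Besides the Karush–Kuhn–Tucker (KKT) conditions for convex quadratic programs, we use two textbook facts.

**Fact 1** ([21, Th. 3.16, Cor. 4.18]). *If $\mathcal X$ is non-empty, closed and convex, then $\langle y-\mathbb P_{\mathcal X}(y),\mathbb P_{\mathcal X}(y)-x\rangle\ge0$ for all $y$ and all $x\in\mathcal X$. Consequently, the reflection $R_{\mathcal X}:=2\mathbb P_{\mathcal X}-\mathrm{Id}$ is nonexpansive.*

**Fact 2** ([22, Cor. 23.8.1]). *Let $\mathcal X$ be a polyhedron and $\mathcal Y$ a convex set. If $\mathcal X\cap\operatorname{ri}\mathcal Y\ne\emptyset$, or if $\mathcal Y$ is a polyhedron, then $\mathrm N_{\mathcal X\cap\mathcal Y}(x)=\mathrm N_{\mathcal X}(x)+\mathrm N_{\mathcal Y}(x)$ for all $x\in\mathcal X\cap\mathcal Y$.*

By Fact 1, every $\beta\in\mathcal D-\mathcal C$ satisfies
$$
\langle v,\beta-v\rangle\ge0,\qquad\text{equivalently,}\qquad \|\beta-v\|^2\le\|\beta\|^2-\|v\|^2. \tag{3}
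$$

## III. The Algorithm

Given $\sigma>0$ and any $w_0\in\mathbb R^{SA}$, the outer loop of OS-CMDP is
$$
\begin{aligned}
d_k&=\mathbb P_{\mathcal D}(w_k-\sigma c), &\qquad \nu_k&=(w_k-d_k)/\sigma,\\
z_k&=\mathbb P_{\mathcal C}(2d_k-w_k), & w_{k+1}&=w_k+z_k-d_k.
\end{aligned} \tag{4}
$$
The point $d_k$ is the unique solution, for $w=w_k$, of the regularized MDP
$$
\text{minimize } c^\top d+\tfrac1{2\sigma}\|d-w\|^2\quad\text{subject to } d\in\mathcal D. \tag{5}
$$
Let $V$ and $\varphi$ be the multipliers of the equality and sign constraints in $\mathcal D$, and set $h:=w/\sigma-c$. QRPI solves (5) by iterating
$$
\begin{aligned}
V_{\ell+1}&=(M^\top M)^{-1}\big(M^\top(h+\varphi_\ell)+(1-\gamma)\rho/\sigma\big),\\
\varphi_{\ell+1}&=[MV_{\ell+1}-h]_+,\\
d^{\rm in}_{\ell+1}&=\sigma[h-MV_{\ell+1}]_+ .
\end{aligned} \tag{6}
$$
As in [2], the statements about the outer loop concern the exact iteration (4).

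## IV. Convergence Analysis

We now state the four propositions, numbered as in [2], and explain the idea behind each. Complete proofs are in the Appendix.

### A. Convergence of QRPI

**Proposition 1.** *For all $w,\varphi_0\in\mathbb R^{SA}$, the iterates $(d^{\rm in}_\ell,V_\ell,\varphi_\ell)$ of (6) converge R-linearly to a primal-dual solution of (5). In particular, $d^{\rm in}_\ell\to\mathbb P_{\mathcal D}(w-\sigma c)$.*

Unless $\varphi_\ell$ is already a fixed point, one step brings it strictly closer to every fixed point. This gives convergence. If the rate were not linear, the iterates would approach their limit along a segment of fixed points, and would then be closer to another fixed point than their limit is.

### B. Feasible Problem Instances

**Assumption 1.** Either $\mathcal D\cap\operatorname{ri}\mathcal C\neq\emptyset$, or $\mathcal C$ is a polyhedron that meets $\mathcal D$.

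**Proposition 2.** *Under Assumption 1, $(d_k,z_k,\nu_k)\to(d^\star,d^\star,\nu^\star)$ for some primal-dual solution $(d^\star,\nu^\star)$ of (1).*

This proposition and the next two are proved by following the sequence
$$
\xi_k:=(d_k+v,\ \sigma\nu_k+kv),\qquad \Delta_k:=\xi_k-\xi_{k+1}.
$$
For feasible problems, $\xi_k$ is the usual primal-dual pair. The following lemma does not require Assumption 1.

**Lemma 1.** *For all $x\in\mathcal X^\star$ and $k\ge0$,*
$$
\sigma(c^\top d_{k+1}-p^\star)\le\langle\Delta_k,\ \xi_{k+1}-(x,0)\rangle. \tag{7}
$$

The correction $kv$ costs nothing in this estimate, because (3) gives the extra term a favorable sign.

### C. Infeasible Problem Instances

The results below hold for every non-empty closed convex $\mathcal C$, whether or not (1) is feasible.

**Proposition 3.** *The increments satisfy $w_k-w_{k+1}\to v$.*

Since $\mathcal D$ is bounded, summing (7) gives $\xi_k=O(\sqrt k)$. This makes the averaged iterates asymptotically feasible for (2), so their cost cannot stay below $p^\star$ by a fixed margin. Feeding this information back into the same sum shows that $\Delta_k$ is small on average, which suffices.

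**Proposition 4.** *We have $d_{k+1}-d_k\to0$, and every limit point of $(d_k,z_k)$ minimizes $\|d-z\|$ over $\mathcal D\times\mathcal C$. If $\mathcal C$ is a polyhedron, then $d_k$ converges to a solution of (2).*

The shifted set is printed as $\mathcal C-v$ in [2, Eq. (17)]. This is a sign misprint: the proof there works with $\mathcal C+v$. Indeed, $\mathcal D\cap(\mathcal C-v)$ is empty whenever $v\neq0$, by (3) with $\beta=-v$.

## V. Conclusion

We derived the convergence theory of OS-CMDP from one Lyapunov inequality for the outer loop and one strict decrease property for the inner loop. The simplification in the infeasible case uses compactness of the set of occupancy measures. It therefore does not recover the results of [6], [7], [9] for functions with unbounded domains. Convergence with a fixed number of inner iterations, observed numerically in [2], is not addressed here.

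## Appendix

### A. Fixed-Point Form of QRPI

Write the first line of (6) as $V_{\ell+1}=V(\varphi_\ell)$. Then
$$
\alpha(\varphi):=MV(\varphi)-h=Q\varphi+q,
$$
where $Q:=M(M^\top M)^{-1}M^\top$ is an orthogonal projector and $q$ is a constant vector. Thus $\varphi_{\ell+1}=G(\varphi_\ell)$ with $G(\varphi):=[\alpha(\varphi)]_+$.

**Lemma 2.**

1. *The map $G$ has a fixed point. For every fixed point $\psi$, the triple $(\sigma[-\alpha(\psi)]_+,V(\psi),\psi)$ is a primal-dual solution of (5).*
2. *If $\psi$ is a fixed point, then $\|G(\varphi)-\psi\|\le\|\varphi-\psi\|$ for all $\varphi$, with equality only if $G(\varphi)=\varphi$.*

*Proof.* The KKT conditions of (5) are
$$
\varphi-d/\sigma=MV-h,\qquad 0\le\varphi\perp d\ge0,\qquad M^\top d+(1-\gamma)\rho=0 .
$$
They have a solution, since (5) is a quadratic program that attains its minimum. The first two conditions say that $\varphi=[MV-h]_+$ and $d=\sigma[h-MV]_+$. Given the first, the third says that $V=V(\varphi)$. This proves the first claim.

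Each entry of $G(\varphi)-\psi=[\alpha(\varphi)]_+-[\alpha(\psi)]_+$ lies between zero and the corresponding entry of $\alpha(\varphi)-\alpha(\psi)=Q(\varphi-\psi)$. Hence
$$
\|G(\varphi)-\psi\|\le\|Q(\varphi-\psi)\|\le\|\varphi-\psi\|.
$$
If the three norms are equal, so are the three vectors, and $G(\varphi)=\varphi$. $\square$

### B. Proofs of Section IV

**Proof of Proposition 1.** Fix a fixed point $\psi$ of $G$. By Lemma 2, $\|\varphi_\ell-\psi\|$ is nonincreasing, so $(\varphi_\ell)$ has a limit point $\varphi^\star$. Its image $G(\varphi^\star)$ is also a limit point, and so lies at the same distance from $\psi$. By Lemma 2, $\varphi^\star$ is a fixed point. Taking $\psi=\varphi^\star$ now gives $\varphi_\ell\to\varphi^\star$.

For the rate, choose $\varepsilon>0$ smaller than the modulus of every non-zero entry of $\alpha(\varphi^\star)$. If $\|e\|=\varepsilon$, no entry of $\alpha(\varphi^\star)+tQe$ takes both signs as $t$ ranges over $[0,1]$. Therefore
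$$
G(\varphi^\star+te)-\varphi^\star=t\,\big(G(\varphi^\star+e)-\varphi^\star\big),\qquad t\in[0,1]. \tag{8}
$$
We may assume that $\varphi_\ell\ne\varphi^\star$ for all $\ell$. Write $\varphi_\ell=\varphi^\star+t_\ell e_\ell$ with $t_\ell>0$ and $\|e_\ell\|=\varepsilon$. For large $\ell$ we have $t_\ell\le1$, and (8) gives
$$
t_{\ell+1}/t_\ell=\|G(\varphi^\star+e_\ell)-\varphi^\star\|/\varepsilon\le1 .
$$

Suppose that this ratio tends to $1$ along a subsequence, which we refine so that $e_\ell\to e$. Then $\|G(\varphi^\star+e)-\varphi^\star\|=\|e\|$, so $\varphi^\star+e$ is a fixed point by Lemma 2. By (8), $\varphi^\star+t_\ell e$ is a fixed point too. The iterates never move away from a fixed point, so their limit $\varphi^\star$ is at least as close to it as $\varphi_\ell$ is. This reads $t_\ell\varepsilon\le t_\ell\|e_\ell-e\|$, contradicting $e_\ell\to e$.

Hence $\limsup t_{\ell+1}/t_\ell<1$, and $\varphi_\ell$ converges linearly. Since $V_{\ell+1}$ and $d^{\rm in}_{\ell+1}$ are Lipschitz functions of $\varphi_\ell$, the whole triple converges R-linearly. Its limit is a primal-dual solution by Lemma 2. $\square$

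**Proof of Lemma 1.** Here and in the remaining proofs, let
$$
u_k:=\sigma\nu_k,\qquad r_k:=d_k-z_k,\qquad \delta_k:=d_k-d_{k+1},\qquad y_k:=d_{k+1}-z_k .
$$
By (4), we have $y_k\in\mathcal D-\mathcal C$ and
$$
r_k=w_k-w_{k+1}=\delta_k+y_k,\qquad y_k=u_k-u_{k+1},\qquad \Delta_k=(\delta_k,\ y_k-v).
$$
Note also that $2d_k-w_k-z_k=r_k-u_k=\delta_k-u_{k+1}$. Applying Fact 1 to the two projections in (4) gives
$$
\langle u_k-\sigma c,\ d_k-d\rangle\ge0\qquad\forall d\in\mathcal D, \tag{9}
$$
$$
\langle\delta_k-u_{k+1},\ z_k-z\rangle\ge0\qquad\forall z\in\mathcal C. \tag{10}
$$
Adding (9) at index $k$ with $d=d_{k+1}$ to (9) at index $k+1$ with $d=d_k$ yields
$$
\langle\delta_k,y_k\rangle\ge0. \tag{11}
$$

Now add (9) at index $k+1$ with $d=x$ to (10) with $z=x-v\in\mathcal C$. Since $z_k=d_{k+1}-y_k$, we obtain
$$
\sigma(c^\top d_{k+1}-p^\star)\le\langle\delta_k,\ d_{k+1}+v-x\rangle+\langle y_k-v,\ u_{k+1}\rangle-\langle\delta_k,y_k\rangle .
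$$
By (11), we may drop the last term. By (3), we may add $(k+1)\langle y_k-v,v\rangle\ge0$ to the right-hand side. The result is (7). $\square$

Expanding the square with $\xi_k=\xi_{k+1}+\Delta_k$ turns (7) into the following form, valid for all $x\in\mathcal X^\star$ and $\lambda\in\mathbb R^{SA}$:
$$
\begin{aligned}
&\|\xi_{k+1}-(x,\lambda)\|^2+\|\Delta_k\|^2\\
&\qquad\le\|\xi_k-(x,\lambda)\|^2-2\big[\sigma(c^\top d_{k+1}-p^\star)-\langle\lambda,y_k-v\rangle\big].
\end{aligned} \tag{12}
$$

**Lemma 3.** *Suppose that Assumption 1 holds or that $\mathcal C$ is a polyhedron. Then there exist $x^\circ\in\mathcal X^\star$ and $\lambda$ with*
$$
\lambda-\sigma c\in\mathrm N_{\mathcal D}(x^\circ),\qquad-\lambda\in\mathrm N_{\mathcal C}(x^\circ-v). \tag{13}
$$
*For every such pair and every $x\in\mathcal X^\star$, the distance $\|\xi_k-(x,\lambda)\|$ is nonincreasing. Moreover, $d_k$ converges to a point of $\mathcal X^\star$.*

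*Proof.* At any $x^\circ\in\mathcal X^\star$, the vector $-\sigma c$ is normal to $\mathcal D\cap(\mathcal C+v)$. Since $v=0$ under Assumption 1, Fact 2 applies in both cases and gives (13). Adding the two normal cone inequalities in (13) yields
$$
\langle\lambda,\ d-z-v\rangle\le\sigma(c^\top d-p^\star)\qquad\forall d\in\mathcal D,\ z\in\mathcal C .
$$
With $(d,z)=(d_{k+1},z_k)$, this says that the bracket in (12) is non-negative. So $\|\xi_k-(x,\lambda)\|$ is nonincreasing, $(\xi_k)$ is bounded, and $\sum_k\|\Delta_k\|^2<\infty$.

In particular, $d_{k+1}-z_k\to v$, and (7) gives $\limsup c^\top d_k\le p^\star$. Thus every limit point of $(d_k)$ lies in $\mathcal X^\star$. If $x$ and $x'$ are two limit points, then
$$
\|\xi_k-(x,\lambda)\|^2-\|\xi_k-(x',\lambda)\|^2=2\langle d_k+v,\ x'-x\rangle+\|x\|^2-\|x'\|^2
$$
converges. Comparing its limits along the two subsequences gives $\|x'-x\|^2=0$. Hence the bounded sequence $(d_k)$ converges. $\square$

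**Proof of Proposition 2.** Here $v=0$ and $\xi_k=(d_k,u_k)$. By Lemma 3 and its proof, $d_k$ and $z_k$ converge to a solution $d^\star$ of (1), and $(u_k)$ has a limit point $\bar u$. Passing to the limit in (9) and in (10), the latter taken at index $k-1$, shows that $(x^\circ,\lambda)=(d^\star,\bar u)$ satisfies (13). So $(d^\star,\bar u/\sigma)$ is a primal-dual solution. By Lemma 3, $\|\xi_k-(d^\star,\bar u)\|$ is nonincreasing. It tends to zero along a subsequence, and therefore $\nu_k\to\bar u/\sigma$. $\square$

**Proof of Proposition 3.** Fix $x\in\mathcal X^\star$ and define the averages
$$
\hat d_K:=\frac1K\sum_{k=0}^{K-1}d_{k+1}\in\mathcal D,\qquad \hat z_K:=\frac1K\sum_{k=0}^{K-1}z_k\in\mathcal C .
$$
Summing (12) with $\lambda=0$ gives
$$
\|\xi_K-(x,0)\|^2+\sum_{k=0}^{K-1}\|\Delta_k\|^2\le\|\xi_0-(x,0)\|^2+2\sigma K\,(p^\star-c^\top\hat d_K). \tag{14}
$$
Since $\mathcal D$ is bounded, the right-hand side is $O(K)$. Hence $u_K+Kv=O(\sqrt K)$, and
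$$
\hat d_K-\hat z_K=(u_0-u_K)/K\to v .
$$
Every limit point of the bounded sequence $(\hat d_K)$ is therefore feasible for (2), so $\liminf c^\top\hat d_K\ge p^\star$. Dividing (14) by $K$ now gives $\frac1K\sum_{k<K}\|\Delta_k\|^2\to0$. Thus $\Delta_k\to0$ along a subsequence, and $r_k=\delta_k+y_k\to v$ along the same subsequence.

To pass to the whole sequence, write (4) as
$$
w_{k+1}=\tfrac12w_k+\tfrac12R_{\mathcal C}\big(R_{\mathcal D}(w_k-\sigma c)-\sigma c\big).
$$
This update is nonexpansive by Fact 1, so $\|r_k\|=\|w_k-w_{k+1}\|$ is nonincreasing. Its limit must be $\|v\|$. By (3) and (11),
$$
\|\delta_k\|^2+\|y_k-v\|^2\le\|\delta_k\|^2+\|y_k\|^2-\|v\|^2\le\|r_k\|^2-\|v\|^2\to0 . \tag{15}
$$
Hence $w_k-w_{k+1}=\delta_k+y_k\to v$. $\square$

**Proof of Proposition 4.** By (15), $d_k-d_{k+1}\to0$ and $d_k-z_k\to v$. Any limit point $(\bar d,\bar z)$ of $(d_k,z_k)$ thus lies in $\mathcal D\times\mathcal C$ and satisfies $\bar d-\bar z=v$, so it minimizes $\|d-z\|$. The claim for polyhedral $\mathcal C$ is part of Lemma 3. $\square$
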